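# On the Escape of Stochastic Gradient Descent from Saddle Points with Bandwidth-based Matrix Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic gradient descent (SGD) whose step size is a matrix, for instance one rate per coordinate. The matrix may depend on the past in any way, provided that its eigenvalues stay in a band. We determine when nondegenerate noise forces all such methods away from a strict saddle point. For a constant band with ratio $w$ between its boundaries, the worst-case escape time from a nondegenerate saddle of index one in $\mathbb R^d$ grows as $\exp(\Theta(d(w-1)^2))$. For the band $[m/t^\alpha,M/t^\alpha]$ with $m<M$, all strict saddles of all analytic functions are avoided if and only if $\alpha\le 2/3$. In the $1/t$-band, a nondegenerate saddle with smallest positive eigenvalue $\mu_+$ is avoided if $2\mu_+m>1$ and can attract the iterates if $2\mu_+m<1$. For $\alpha<1$ and boundaries of different orders, the critical ratio has order $\sqrt{\ln t}$.

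## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_\xi[f(x;\xi)],$$
where $f$ is smooth and nonconvex, and the iteration
$$x_{t+1}=x_t-A_tg_t,\qquad g_t=\nabla f(x_t)+\zeta_t. \tag{1}$$
Here $\zeta_t$ is the gradient noise, and the step size $A_t$ is a symmetric positive definite matrix chosen before $g_t$ is sampled. Plain SGD has $A_t=\eta(t)I$. Diagonal matrices give coordinate-wise rates, and full matrices give stochastic Newton-type methods. Our question is whether the noise keeps (1) away from *strict saddle points*, that is, critical points at which the Hessian has a negative eigenvalue.

### 1.1 Theoretical Analysis of SGD near Saddle Points

For scalar step sizes the answer is classical. Pemantle (1990) proved almost sure avoidance for step sizes between two multiples of $t^{-\alpha}$, $\alpha\in(1/2,1]$; see also Brandière and Duflo (1996). Mertikopoulos et al. (2020) treated step sizes proportional to $t^{-\alpha}$ for all $\alpha\in(0,1]$. Recent extensions of the invariant manifold approach are due to Muşat and Boumal (2026) and Qiu et al. (2026). Ge et al. (2015) and Jin et al. (2017) showed that noise gives escape in polynomial time. Without noise, a chain of $d$ saddles can cost exponential time (Du et al., 2017). Noise can fail at non-strict saddles (Karatapanis, 2018) and at nonsmooth ones (Li and Hu, 2026).

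For matrix step sizes, convergence to *stationarity* requires only upper and lower eigenvalue bounds. This is the usual hypothesis for stochastic quasi-Newton methods (Byrd et al., 2016; Wang et al., 2017). Results on saddle points assume more. In Staib et al. (2019) the preconditioner is close to a Lipschitz function of the iterate. In Barakat et al. (2021), Gadat and Gavra (2022) and Antonakopoulos et al. (2022) it converges together with the iterate. We know of no result that decides what the eigenvalue bounds alone imply.

### 1.2 Motivation

Wang and Yuan (2021) proposed to analyze all step sizes between two boundary functions at once. For strongly convex problems they showed that the rate can be read from the boundaries. They ended by asking how the freedom in the step size affects saddle points. We take up this question for the matrix form of their band,
$$m\delta_1(t)I\preceq A_t\preceq M\delta_2(t)I, \tag{MB}$$
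and call $w(t)=M\delta_2(t)/(m\delta_1(t))$ its *width*.

The classical proofs use the fact that the points attracted to a saddle lie on a manifold of lower dimension, off which the noise pushes the iterate. This fails under (MB). For $f(x)=\frac12x^\top Hx$, the Newton direction $-x$ is a descent direction on the whole cone $x^\top Hx>0$, and it points at the saddle (compare Dauphin et al., 2014). Hence positive definite step sizes can steer an open set into the saddle. The steering force is proportional to the gradient, and the outcome depends on how this force compares with the noise.

### 1.3 Main Contributions

The results are summarized in Table 1.

First, we find the worst-case escape time up to constants in the exponent, for narrow and wide bands alike. Coordinate-wise rates that differ by one percent can hold SGD at a single well-conditioned quadratic saddle for a time exponential in $d$, even under isotropic noise.

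Second, we prove an avoidance theorem that assumes no regularity of $A_t$, and we show that its thresholds for analytic functions and for nondegenerate saddles are sharp. In the $1/t$-band, the threshold on $m$ has the same form as the one for the optimal $\mathcal O(1/T)$ rate at a minimizer.

Third, we determine how fast the width may grow before nondegenerate saddles become traps.

| Band | Saddle | Behavior | Theorem |
|---|---|---|---|
| $[\eta,w\eta]$ | nondegenerate, index one | escape time $\eta^{-1}e^{\Theta(d(w-1)^2)}$, up to $\ln(1/\eta)$ | 1, 2 |
| $[mt^{-\alpha},Mt^{-\alpha}]$ | strict | avoided if $\alpha\le1/2$ | 5 |
| $[mt^{-\alpha},Mt^{-\alpha}]$ | strict, $f$ analytic | always avoided iff $\alpha\le2/3$ | 5, 6 |
| $[m/t,M/t]$ | nondegenerate | threshold $2\mu_+m=1$ | 5, 6 |
| $[mt^{-\alpha},w(t)mt^{-\alpha}]$, $\alpha<1$ | nondegenerate, index one | critical width $\asymp\sqrt{(1-\alpha)\ln t/d}$ | 7 |

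*Table 1: Worst-case behavior under (MB), with $m<M$. The first and last rows assume $d\ge3$, and the first assumes that $d(w-1)^2$ exceeds a constant.*

**Organization.** Section 2 gives the assumptions and two lemmas. Section 3 studies the escape time. Sections 4 and 5 treat boundaries of the same and of different orders. Section 6 concludes.

**Notation.** The variables $x_t$ and $A_t$ are $\mathcal F_t$-measurable, and $\zeta_t$ is $\mathcal F_{t+1}$-measurable. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, $\Delta Y_t=Y_{t+1}-Y_t$ and $s_+=\max\{s,0\}$. The norm $\|\cdot\|$ is the Euclidean or operator norm. A saddle is *nondegenerate* if its Hessian is invertible, and its *index* is the number of negative eigenvalues. The positive constants $c$ (small) and $C$ (large) may change from line to line.

## 2 Preliminaries

The following assumptions hold throughout.

**Assumption 1.** The function $f$ is twice differentiable with locally Lipschitz Hessian.

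**Assumption 2.** For some $0<\sigma_0\le\sigma$,
$$\mathbb E_t\zeta_t=0,\qquad \sigma_0^2I\preceq\mathbb E_t[\zeta_t\zeta_t^\top]\preceq\sigma^2I,\qquad\|\zeta_t\|\le\sigma\sqrt d.$$

Noise uniform on a sphere is an example. A *rule* is any $\mathcal F_t$-measurable choice of $A_t$ in the band.

We call a critical point $x^*$ a *trap* of the band if there is a nonempty open set $O$ with the following property. For every $\epsilon>0$ and every sufficiently large starting time $t_0$, some rule gives $\mathbb P(x_t\to x^*)\ge1-\epsilon$ from every $x_{t_0}\in O$.

The first lemma is a standard exponential drift bound in the manner of Hajek (1982).

**Lemma 1.** *Let $Y_t$ be adapted, let $\tau$ be a stopping time, and let $\beta_t\ge0$ be deterministic. Suppose that for $t_0\le t<\tau$,*
$$|\Delta Y_t|\le1,\qquad e^{Y_t}\,\mathbb E_t[\Delta Y_t+(\Delta Y_t)^2]\le\beta_t.$$
*Then for $T\le\infty$, the probability given $\mathcal F_{t_0}$ that $Y_t\ge0$ for some finite $t\in[t_0,\min\{\tau,T\}]$ is at most $e^{Y_{t_0}}+\sum_{t_0\le t<T}\beta_t$.*

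The second says that descent dominates the noise once the gradient exceeds a multiple of $\sqrt{\delta(t)}$.

**Lemma 2.** *Let $\delta_1=\delta_2=\delta$ be nonincreasing, let $\mathcal B$ be a ball, and let $W$ have a locally Lipschitz gradient. There are $K_0,\kappa>0$ with the following property. If $s\le t$, $x_t\in\mathcal B$ and*
$$\|\nabla f(x_t)\|^2\ge K_0\delta(t),\qquad\|\nabla W(x_t)-\nabla f(x_t)\|\le\tfrac m{2M}\|\nabla f(x_t)\|,$$
*then $Y_t=\kappa W(x_t)/\delta(s)$ satisfies $|\Delta Y_t|\le1$ and $\mathbb E_t[\Delta Y_t+(\Delta Y_t)^2]\le0$.*

Both lemmas are proved in Appendix A.

## 3 Non-Asymptotic Analysis of the Escape Time

In this section the band is constant:
$$\eta I\preceq A_t\preceq w\eta I,\qquad \eta\le c\,(dw^2)^{-3}. \tag{2}$$
The origin is a strict saddle with $f(0)=0$ and Hessian $H$. The nonzero eigenvalues of $H$ have moduli in $[\mu,L]$, and $\nabla^2f$ is $L$-Lipschitz on the unit ball. The constants $c,C$ depend only on $\mu,L,\sigma_0,\sigma$. Let $\tau_{\rm esc}$ be the first time that $\|x_t\|>\mu/(4L)$. The proofs are in Appendix B.

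**Theorem 1.** *If the saddle is nondegenerate, then for every rule satisfying (2) and every starting point,*
$$\mathbb E\,\tau_{\rm esc}\le\frac C\eta\,\ln\frac1\eta\;\exp\big(Cd(w-1)^2\big).$$

For $w=1$ this is the usual escape time. The next theorem shows that the exponential factor is necessary at every saddle of low index. Let $x^+$ be the projection of $x$ onto the positive eigenspace of $H$, and let $x^-=x-x^+$.

**Theorem 2.** *Suppose that $H$ has exactly $n\ge2$ positive eigenvalues and $n(w-1)^2\ge C(d-n)$. There is a rule satisfying (2) such that, from every $x_1$ with*
$$\eta nw^2\le\|x_1\|^2\le c/d,\qquad\|x_1^-\|\le c(1-1/w)\|x_1^+\|,$$
*we have*
$$\mathbb P\big(\tau_{\rm esc}\le\eta^{-1}e^{cn(w-1)^2}\big)\le Ce^{-cn(w-1)^2}.$$

For $n=d-1$ and fixed $w>1$, a uniformly random direction satisfies the cone condition except with probability exponentially small in $d$. For nondegenerate saddles of index one and polynomially small $\eta$, the two theorems show that every rule escapes in polynomial time if and only if
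$$w-1=\mathcal O\big(\sqrt{\ln d/d}\big).$$

**Remark 1.** The rule takes its long steps in stable directions orthogonal to the gradient. These steps add noise but no drift, and they keep the gradient at size $w\sqrt{n\eta}$. (An adapted choice of covariance creates an outward drift in a similar way in Peres et al., 2013.) The rule then turns a fraction of order $1-1/w$ of this gradient against the unstable directions. To escape, a fluctuation of typical size $\sqrt\eta$ must reach size $(w-1)\sqrt{n\eta}$.

The effect does not require full matrices.

**Theorem 3.** *Let $f(x)=\frac12\|x\|^2-\frac1d(\sum_ix^{(i)})^2$, whose Hessian has eigenvalues $1,\dots,1,-1$. Let $1<w\le2$, $\eta\le cd^{-3}$ and $x_1\sim\mathcal N(0,\eta I)$. Give coordinate $i$ the step size $w\eta$ if $\partial_if(x_t)\sum_j\partial_jf(x_t)<0$, and $\eta$ otherwise. With probability at least $1-Ce^{-cd(w-1)^2}$,*
$$\|x_t\|^2\le C\eta d\qquad\text{for all }t\le\eta^{-1}e^{cd(w-1)^2}.$$

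## 4 Saddle Avoidance Under the Same Boundary Order

We now take $\delta_1=\delta_2=\delta$. Saddles may be degenerate and non-isolated, and constants may depend on all the data of the problem. The proofs are in Appendix C. The main step is to show that SGD can approach a strict saddle only by staying far above the noise level.

**Theorem 4.** *Let $\delta$ decrease to zero, with $\delta(t)-\delta(t+1)=\mathcal O(\delta(t)^2)$. For every rule, almost surely on the event that $x_t$ converges to a strict saddle,*
$$\|\nabla f(x_t)\|^2/\delta(t)\to\infty.$$

Consequently, a sufficiently good convergence rate implies avoidance.

**Theorem 5.** *Let $\delta(t)=t^{-\alpha}$ with $\alpha\in(0,1]$, and take any rule. The probability that $x_t$ converges to a strict saddle is zero if*

*(a) $\alpha\le1/2$, or*

*(b) $f$ is real analytic and $\alpha\le2/3$.*

*Suppose that $\|\nabla f\|^2\ge\ell\,(f-f(x^*))_+^{2\vartheta}$ near a strict saddle $x^*$, for some $\ell>0$. Then $\mathbb P(x_t\to x^*)=0$ if*

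*(c) $1/2<\vartheta<1$ and $\alpha\le2\vartheta/(4\vartheta-1)$, or*

*(d) $\vartheta=1/2$, and either $\alpha<1$ or $m\ell>1$.*

The next result gives a converse for every band with $m<M$, however narrow.

**Theorem 6.** *Let $\delta(t)=t^{-\alpha}$ with $\alpha\in(0,1]$, and let $m<M$. Suppose that for a unit vector $v$, a number $a>0$ and an integer $k\ge2$,*
$$\nabla f(x^*+rv)=ar^{k-1}(v+o(1))\qquad(r\downarrow0).$$
*Then $x^*$ is a trap in each of the following cases:*

- *$k=2$, $\alpha=1$ and $2am<1$;*
- *$k\ge3$ and $\alpha>(2k-2)/(3k-4)$.*

*If no coordinate of $v$ is zero, diagonal step sizes suffice.*

**Corollary 1.** *Let $m<M$ and $\alpha\in(0,1]$.*

1. *Every rule in the band $[mt^{-\alpha},Mt^{-\alpha}]$ avoids all strict saddles of all analytic functions, from every starting time and point, if and only if $\alpha\le2/3$. For $\alpha>2/3$, avoidance fails for a polynomial in two variables with diagonal step sizes.*
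2. *Let $x^*$ be a nondegenerate strict saddle with smallest positive eigenvalue $\mu_+$. Every rule avoids $x^*$ if $\alpha<1$, or if $\alpha=1$ and $2\mu_+m>1$. If $\alpha=1$ and $2\mu_+m<1$, then $x^*$ is a trap.*

**Remark 2.** Wang and Yuan (2021) obtain the $\mathcal O(1/T)$ rate on a $\mu$-strongly convex problem when $2\mu m>1$, and a slower rate for smaller $m$. With matrix step sizes on a nonconvex problem, a small $m$ can change the limit as well as the rate.

## 5 Saddle Avoidance Under Different Boundary Orders

Let $\delta_1(t)=t^{-\alpha}$, and allow the width $w(t)$ to grow. The saddle and the constants are as in Section 3.

**Theorem 7.**

*(a) If the saddle is nondegenerate, $0<\alpha<1$, and $d\,w(t)^2\le c(1-\alpha)\ln t$ for large $t$, then $\mathbb P(x_t\to0)=0$ for every rule.*

*(b) Suppose that $H$ has exactly $n\ge2$ positive eigenvalues. The saddle is a trap if $0<\alpha<1$ and $n\,w(t)^2\ge C(1-\alpha)\ln t$ for large $t$. It is also a trap if $\alpha=1$ and $w(t)^2/\ln t\to\infty$.*

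The proof is in Appendix D. Part (b) covers the bands $[m/t,M\ln t/t]$ and $[m/t,M/t^{\beta}]$, $1/2<\beta<1$, of Wang and Yuan (2021). Both satisfy the Robbins–Monro conditions. In their matrix form, every strict saddle with at least two positive eigenvalues is a trap, whatever the value of $m$.

## 6 Conclusion

We have determined what a band on the eigenvalues of the step size guarantees near a strict saddle. Its width controls the escape time, through the quantity $d(w-1)^2$. The decay of its boundaries controls whether escape occurs at all.

The positive results hold for every rule based on past information. They do not cover momentum, or step sizes that use the current sample. The negative results are worst-case statements whose rules use exact information about $f$. They show that the eigenvalue bounds alone cannot give more, and they do not show that a particular method such as Adam is trapped. The boundary case $2\mu_+m=1$ remains open, as does the range $1/2<\alpha\le2/3$ for general non-analytic functions.

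## Appendix A

**Proof of Lemma 1.** We may assume that the sum is finite. Since $e^s\le1+s+s^2$ for $|s|\le1$, the process $\exp(Y_{\min\{t,\tau\}})+\sum_{t\le u<T}\beta_u$ is a nonnegative supermartingale. Apply the maximal inequality. ∎

**Proof of Lemma 2.** Write $\nabla_t=\nabla f(x_t)$. On $\mathcal B$ we have $\|\Delta x_t\|\le C\delta(t)$. Taylor's formula gives, for large $K_0$,
$$\mathbb E_t\Delta W(x_t)\le-\tfrac m2\delta(t)\|\nabla_t\|^2+C\delta(t)^2\le-\tfrac m4\delta(t)\|\nabla_t\|^2,\qquad|\Delta W(x_t)|\le C\delta(t)\|\nabla_t\|.$$
Since $\delta(t)\le\delta(s)$, it follows that $|\Delta Y_t|\le C\kappa$ and
$$\mathbb E_t[\Delta Y_t+(\Delta Y_t)^2]\le\kappa\frac{\delta(t)}{\delta(s)}\|\nabla_t\|^2\Big(C\kappa-\frac m4\Big).$$
Take $\kappa$ small. ∎

## Appendix B

We rescale by $z=x_t/\sqrt\eta$, $G=\nabla f(x_t)/\sqrt\eta$ and $\Gamma=A_t/\eta$. The rescaled step is
$$\omega=\Delta x_t/\sqrt\eta=-\eta\Gamma G-\sqrt\eta\,\Gamma\zeta_t.$$
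If $\|x_t\|\le\mu/(4L)$, then for every $\mathcal F_t$-measurable vector $p$,
$$\begin{gathered}\|G-Hz\|\le\tfrac L2\|x_t\|\|z\|\le\tfrac\mu8\|z\|,\qquad\|\omega\|^2\le C\eta dw^2,\\ \sigma_0^2\eta\|\Gamma p\|^2\le\mathbb E_t(p^\top\omega)^2\le C\eta\|\Gamma p\|^2.\end{gathered}\tag{3}$$

**Proof of Theorem 1.** By enlarging the band, we may assume $w\ge1+d^{-1/2}$. This changes only the constants. Put
$$N=dw^2,\qquad\epsilon=1-1/w,\qquad\theta=\sqrt N/\epsilon\in[\sqrt N,2N].$$

*Step 1: a potential whose gradient never vanishes.* Let $Hv=-\lambda v$ with $\|v\|=1$ and $\lambda\ge\mu$, and put $y=v^\top z$. Fix a smooth nonincreasing $\chi$ that equals 1 on $[0,1]$, vanishes on $[C_0,\infty)$, and satisfies $|\chi'|\le\mu/8$. With $\chi$ evaluated at $\|z\|/\theta$, define
$$\Phi(z)=\theta\chi|y|-f(\sqrt\eta z)/\eta,\qquad V=\|z\|^2+\theta\chi|y|.$$
Then $|\Phi|\le CV$.

Fix $t<\tau_{\rm esc}$ and choose $s\in\{\pm1\}$ with $sy=|y|$ at the current point. Let $\tilde\Phi$ be $\Phi$ with $|y|$ replaced by $sy$. Then $\tilde\Phi\le\Phi$, with equality at the current point, and $\|\nabla^2\tilde\Phi\|\le C$. Its gradient there is
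$$p=\theta\chi sv+|y|\chi'\,z/\|z\|-G.$$
This vector is within $\|Hz\|/4$ of $p_0=\theta\chi sv-Hz$. Since $-sv^\top Hz=\lambda|y|\ge0$, we have $\|p_0\|^2\ge\theta^2\chi^2+\|Hz\|^2$. Hence
$$c\theta\le\|p\|\le C(\theta+\|z\|).$$
As $\theta\sqrt\eta$ is small, (3) also gives
$$-p^\top G\ge\|G\|\big(\|G\|-\tfrac\mu8\|z\|\big)+\lambda\theta\chi|y|-\tfrac L2\theta\sqrt\eta\|z\|^2\ge cV.$$
Because $\|I-\Gamma^{-1}\|\le\epsilon$, the drift $D=-p^\top\Gamma G$ satisfies
$$D\ge-p^\top G-\epsilon\|\Gamma p\|\|G\|\ge cV-C\epsilon^2\|\Gamma p\|^2. \tag{4}$$

Let $\xi=\tilde\Phi(z+\omega)-\tilde\Phi(z)$, which is at most the increment of $\Phi$. We have $|\xi-p^\top\omega|\le C\eta N$ and $\|\Gamma p\|^2\ge cN$. Thus (3) yields
$$\mathbb E_t\xi\ge\eta(D-CN),\quad c\eta\|\Gamma p\|^2\le\mathbb E_t\xi^2\le C\eta\|\Gamma p\|^2,\quad|\xi|\le C(\theta+\|z\|)\sqrt{\eta N}. \tag{5}$$

*Step 2: the drift away from the saddle.* We claim that for large $C_1$,
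$$V\ge C_1N\quad\Longrightarrow\quad D\ge cV\ \text{ and }\ \|\Gamma p\|^2\le CND, \tag{6}$$
with $c,C$ independent of $C_1$.

If $\|z\|\ge C_0\theta$, then $p=-G$. So $D=G^\top\Gamma G\ge cV$ and $\|\Gamma p\|^2\le wD$.

Otherwise $C_1N\le V\le C\theta^2=CN/\epsilon^2$, which forces $w\le2$. Then $\|\Gamma p\|^2\le C\theta^2$, and (4) gives $D\ge cV-CN$. Together with $\theta^2\le4N^2$, this proves (6).

*Step 3: a submartingale.* Let $R=C_2N$ and $\kappa=C_3\epsilon^2$, where $C_2,C_3$ are large and chosen after $C_1$. The constant in (2) is chosen last. Define an increasing function $h$ by
$$h'(\phi)=\frac{\exp(\kappa(R+[\phi]))}{\max\{R,|\phi|\}},$$
where $[\phi]$ is the truncation of $\phi$ to $[-R,R]$.

Suppose that $V\ge C_1N$. By (5), $|\xi|\le C\sqrt N\le R$. Since $(\ln h')'\ge-1/R$ almost everywhere,
$$h(\Phi+\xi)-h(\Phi)\ge h'(\Phi)R(1-e^{-\xi/R})\ge h'(\Phi)(\xi-\xi^2/R).$$
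By (5) and (6), the conditional mean of the right side is at least $\eta h'(\Phi)D/2$.

Suppose that $V<C_1N$. Then $|\Phi|\le R/2$ and $|\xi|\le CN^{3/2}\sqrt\eta\le\min\{R/2,1/\kappa\}$. Therefore
$$h(\Phi+\xi)-h(\Phi)=h'(\Phi)\frac{e^{\kappa\xi}-1}\kappa\ge h'(\Phi)\Big(\xi+\frac\kappa3\xi^2\Big).$$
By (4) and (5), the conditional mean is at least
$$\eta h'(\Phi)\big[cV+(cC_3-C)\epsilon^2\|\Gamma p\|^2-CN\big],$$
and here $\epsilon^2\|\Gamma p\|^2\ge cN$.

In both cases $\mathbb E_t\Delta h(\Phi)\ge c\eta h'(\Phi)(V+N)\ge c\eta$. Up to time $\tau_{\rm esc}$ we have $|\Phi|\le C/\eta$. On this range the oscillation of $h$ is at most $Ce^{2\kappa R}\ln(1/\eta)$. Since $\kappa R=C_2C_3\,d(w-1)^2$, optional stopping completes the proof. ∎

Theorems 2 and 7(b) both follow from the next lemma.

**Lemma 3.** *Let $H$ have exactly $n\ge2$ positive eigenvalues. Given sequences $\eta_t>0$ and $w_t>1$, put $N_t=nw_t^2$ and $b=\frac12(1-1/w_{t_0})$. Suppose that $b^2N_{t_0}\ge C(d-n)$ and that for $t\ge t_0$,*
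$$1\le\eta_t/\eta_{t+1}\le1+\mu\eta_t,\qquad0\le\Delta N_t\le\eta_t,\qquad\eta_t\le c(dw_t^2)^{-3}.$$
*There is a rule with $\eta_tI\preceq A_t\preceq w_t\eta_tI$ and the following property. If $\eta_{t_0}N_{t_0}\le\|x_{t_0}\|^2\le c/d$ and $\|x_{t_0}^-\|\le cb\|x_{t_0}^+\|$, then for $T\le\infty$, except with probability*
$$Ce^{-cb^2N_{t_0}}+C\sum_{t_0\le t<T}\eta_te^{-cb^2N_t},$$
*all iterates up to time $T$ satisfy $\|x_t\|\le\mu/(4L)$ and $\|x_t\|^2\le C\eta_t(\eta_{t_0}^{-1}+N_t)$.*

**Proof.** *Step 1: the rule.* At time $t$, rescale with $\eta=\eta_t$ and put
$$u=z^+,\quad y=z^-,\quad F_t=u^\top Hu,\quad Q_t=\|y\|^2.$$
Let $a=Hu/\|Hu\|$ and $\hat y=y/\|y\|$. If $u$ or $y$ vanishes, use a fixed unit vector of the corresponding subspace. Let $P$ be the projection onto the orthogonal complement of $a$ within the positive eigenspace. Take
$$\Gamma=I+b(a+\hat y)(a+\hat y)^\top+(w_t-1)P.$$
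Its eigenvalues are $1$, $1+2b$ and $w_t$, and $1+2b\le\min\{2,w_t\}$. So the rule lies in the band, and $\Gamma$ has norm at most 2 on the kernel of $P$.

Choose $\kappa,c_1,c_2$ small and $C_1$ large. The constants in the hypotheses are chosen after these. Define
$$Y^1_t=\kappa(c_1N_t-F_t),\quad Y_t^2=\kappa(F_t-F_{t_0}-2C_1N_t),\quad Y_t^3=\kappa(Q_t-c_2b^2F_t).$$
Each is at most $-cb^2N_{t_0}$ at time $t_0$. Let $\tau$ be the first time that one of them is nonnegative. Before $\tau$,
$$\|x_t\|^2\le C\eta_tF_t\le C\eta_t(F_{t_0}+2C_1N_t).$$
This gives the claimed bounds on $\|x_t\|$, and it makes $\sqrt d\,\|x_t\|$ as small as we wish. It remains to bound $\mathbb P(\tau\le T)$.

*Step 2: one-step estimates.* Let $t<\tau$, and omit the index $t$. The hypothesis on $b^2N_{t_0}$ implies $b\ge1/(3\sqrt d)$. Hence
$$\mu F\le\|Hu\|^2\le LF,\qquad L\|y\|\le\tfrac b4\|Hu\|,\qquad\|G-Hz\|\le\tfrac b8\|Hu\|.$$
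Using $\Gamma Hu=Hu+b\|Hu\|(a+\hat y)$ and $\Gamma y=y+b\|y\|(a+\hat y)$, we obtain
$$\|Hu\|^2\le(\Gamma Hu)^\top G\le2\|Hu\|^2,\qquad(\Gamma y)^\top G\ge\tfrac38b\|y\|\|Hu\|. \tag{7}$$

Both $F$ and $Q$ are forms $q=z^\top Kz$ with $K\succeq0$, where $Kz$ equals $Hu$ or $y$. Write $\eta_t/\eta_{t+1}=1+\nu\eta$ with $0\le\nu\le\mu$. Then
$$\Delta q=\nu\eta q+(1+\nu\eta)\big(2(Kz)^\top\omega+\omega^\top K\omega\big).$$
For $F$, the mean of $\omega^\top K\omega$ lies between $\eta\sigma_0^2\mu(n-1)w^2$ and $C\eta N$, because $w^2P\preceq\Gamma^2\preceq w^2I$. For $Q$, it is at most $C\eta(d-n)$. With (7), this gives
$$\begin{gathered}cN-CF\le\mathbb E_t\Delta F/\eta\le CN-\mu F,\\ \mathbb E_t\Delta Q/\eta\le\mu Q-cb\sqrt{QF}+C(d-n).\end{gathered}$$
Since $\|\Gamma Kz\|\le2\|Kz\|$, (3) gives $\mathbb E_t(\Delta q)^2\le C\eta(q+1)$. Also $|(Kz)^\top\omega|\le C\sqrt d\,\|x_t\|$, so $|\Delta q|\le C$. The constants in these estimates do not depend on $\kappa,c_1,c_2,C_1$.

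*Step 3: the three barriers.* For small $\kappa$ we have $|\Delta Y^i|\le1$. Write
$$\mathcal DY=\mathbb E_t[\Delta Y+(\Delta Y)^2]/(\kappa\eta).$$

- We have $\mathcal DY^1\le CF-cN$, which is nonpositive if $F\le2c_1N$. Otherwise $Y^1\le-\kappa F/2$.
- We have $\mathcal DY^2\le CN-\mu F/2$, which is nonpositive if $F\ge C_1N$. Otherwise $Y^2\le-\kappa C_1N$.
- Since $F>c_1N$, the hypothesis gives $d-n\le c_2b^2F$. Hence $\mathcal DY^3\le Cc_2b^2F-cb\sqrt{QF}$. For small $c_2$ this is nonpositive if $Q\ge c_2b^2F/2$. Otherwise $Y^3\le-\kappa c_2b^2F/2$.

In every case $e^{Y^i}\mathcal DY^i\le Ce^{-cb^2N}$, with new constants. Apply Lemma 1 to the three processes and add the bounds. ∎

**Proof of Theorem 2.** Apply Lemma 3 with constant sequences. Then $b^2N_t=n(w-1)^2/4$, and $\mathbb P(\tau_{\rm esc}\le T)\le C(1+\eta T)e^{-cn(w-1)^2}$. The claim follows after halving $c$. ∎

**Proof of Theorem 3.** Here $H=I-2vv^\top$ with $v=(1,\dots,1)/\sqrt d$. The vector $G=Hz$ starts as a standard Gaussian and has increment $H\omega$. Put
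$$\epsilon=w-1,\qquad y=v^\top G,\qquad\Theta=\sum_i\phi(G_i),\qquad\phi(s)=\sqrt{1+s^2}-1.$$
We have $|\phi'|\le1$, $|\phi'''|\le1$ and $\phi''(s)\ge1-|s|$. Also
$$\Theta\le\|G\|_1\le\Theta+\sqrt{2d\Theta}.$$
The coordinates with sign opposite to $y$ have total modulus $(\|G\|_1-\sqrt d|y|)/2$. So the rule gives
$$y\,v^\top\Gamma G\le\tfrac32y^2-\frac{\epsilon}{2\sqrt d}|y|\,\|G\|_1.$$

For small $\kappa,c_1$ and large $C_1$, define
$$Y^1=\kappa(c_1d-\Theta),\quad Y^2=\kappa(\|G\|^2-2C_1d),\quad Y^3=\kappa(y^2-c_1^2\epsilon^2d/25).$$
By Gaussian concentration, all three start below $-c\epsilon^2d$, except with probability $Ce^{-c\epsilon^2d}$.

While all three are negative, $y\,v^\top\Gamma G\le-y^2$. Hence $G^\top H\Gamma G=G^\top\Gamma G-2y\,v^\top\Gamma G\ge\|G\|^2$. Moreover $\|H\Gamma G\|_1\le6\|G\|_1$ and $\mathbb E_t(\Delta G_i)^2\ge\sigma_0^2\eta$. Taylor's formula, whose remainder for $\Theta$ is at most $C(\eta d)^{3/2}$, gives
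$$\mathbb E_t\Delta\Theta\ge\eta(cd-C\|G\|_1),\quad\mathbb E_t\Delta\|G\|^2\le\eta(Cd-2\|G\|^2),\quad\mathbb E_t\Delta(y^2)\le\eta(C-2y^2).$$
By (3), these three increments have modulus at most 1. Their second moments are at most $C\eta d$, $C\eta(\|G\|^2+1)$ and $C\eta(y^2+1)$. With $\mathcal D$ as in Lemma 3,
$$\mathcal DY^1\le C\|G\|_1-cd,\qquad\mathcal DY^2\le Cd-\|G\|^2,\qquad\mathcal DY^3\le C-y^2.$$
These are nonpositive when $\Theta\le2c_1d$, $\|G\|^2\ge C_1d$ and $y^2\ge C$, respectively. Thus $e^{Y^i}\mathcal DY^i\le Ce^{-c\epsilon^2d}$ in all cases. Lemma 1 and the identity $\|x_t\|^2=\eta\|G\|^2$ finish the proof. ∎

## Appendix C

We write $\delta_t=\delta(t)$ and $\nabla_t=\nabla f(x_t)$.

**Proof of Theorem 4.** *Step 1: a cone that is invariant for all step sizes.* Fix a strict saddle $x^*$ with Hessian $H$. Let $Hv=-\lambda v$ with $\lambda>0$ and $\|v\|=1$. Let $H^\dagger$ be the pseudo-inverse of $H$, and let $P_0$ be the projection onto its kernel. Define
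$$J=H^\dagger+(4M/m)^2\|H^\dagger\|P_0,\qquad U=\tfrac12\nabla f^\top J\nabla f.$$
Then
$$\nabla U=\nabla f-P_0\nabla f+(\nabla^2f-H)J\nabla f,$$
and $U\le0$ implies $\|P_0\nabla f\|\le\frac m{4M}\|\nabla f\|$.

Choose $\epsilon>0$ such that $\epsilon\|J\|\le m/(4M)$ and such that $\frac12h^\top Jh\le-\lambda/4$ whenever $\|h+\lambda v\|\le2\epsilon$. Choose an open ball $\mathcal B$ around $x^*$ such that $\|\nabla^2f-H\|\le\epsilon$ on the ball of twice the radius. Then
$$\|\nabla U-\nabla f\|\le\tfrac m{2M}\|\nabla f\|\qquad\text{on }\mathcal B\cap\{U\le0\}. \tag{8}$$

Let $E_T$ be the event that $x_t\in\mathcal B$ for all $t\ge T$ and $\nabla_t\to0$. We show that for every $K$ there is $p>0$ such that, for large $s$,
$$x_s\in\mathcal B,\ \ \|\nabla_s\|^2\le K\delta_s\quad\Longrightarrow\quad\mathbb P(E_T\mid\mathcal F_s)\le1-p/2. \tag{9}$$
By Lévy's zero-one law, (9) implies $\|\nabla_t\|^2/\delta_t\to\infty$ almost surely on $E_T$. Countably many such balls cover all strict saddles, so the theorem follows.

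*Step 2: entering the cone.* We use a moving barrier of the kind familiar from the Krylov–Safonov theory. Fix $R$ large in terms of $K$. Let $s'$ be the first time at which $S=\sum_{s\le t<s'}\delta_t\ge1$. Since $\delta_{t+1}\ge\delta_te^{-C\delta_t}$ for large $t$, the time $s'$ is finite, $S\le2$, and $\delta_t\ge c\delta_s$ on $[s,s']$. Put
$$e_t=\frac{x_t-x_s}{\sqrt{\delta_s}}-\frac{Rv}S\sum_{s\le u<t}\delta_u.$$
If $\|e_t\|<1$, then $\|\nabla_t\|\le C\sqrt{\delta_s}$. Consequently
$$\|\mathbb E_t\Delta e_t\|\le C\delta_t,\qquad\|\Delta e_t\|^2\le C\delta_t,\qquad\mathbb E_t[\Delta e_t\Delta e_t^\top]\succeq c\delta_tI.$$

Let $q=(1-\|e\|^2)_+$ and $\psi(e)=q^3$. Its gradient is $-6q^2e$, and its Hessian $24q\,ee^\top-6q^2I$ is Lipschitz. For $\|e_t\|<1$ we get
$$\mathbb E_t\Delta\psi(e_t)\ge\delta_t\big(cq(1-q)-Cq^2\big)-C\delta_t^{3/2}\ge-C\delta_t\psi(e_t)-C\delta_t^{3/2},$$
where we used $Cq^2\le cq+C'q^3$. The final bound is trivial if $\|e_t\|\ge1$. Iterating from $\psi(e_s)=1$ gives $\mathbb E_s\psi(e_{s'})\ge e^{-C}-C\sqrt{\delta_s}$.

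Thus for large $s$, the event $\|e_{s'}\|<1$ has conditional probability at least some $p>0$. On this event,
$$\Big\|\frac{\nabla_{s'}}{R\sqrt{\delta_s}}+\lambda v\Big\|\le\epsilon+\frac{\sqrt K+\|H\|+\epsilon}R\le2\epsilon,$$
so $U(x_{s'})\le-\lambda R^2\delta_s/4$.

*Step 3: no return.* For $t\ge s'$, let $Y_t=\kappa(U(x_t)/\delta_s+\lambda R^2/8)$, with $\kappa$ and $K_0$ from Lemma 2 for $W=U$. While $Y_t<0$ and $x_t\in\mathcal B$, we have $\|\nabla_t\|^2\ge2|U(x_t)|/\|J\|\ge K_0\delta_t$, since $R$ is large. By (8) and Lemmas 1 and 2, the probability that $Y_t$ becomes nonnegative before $x_t$ leaves $\mathcal B$ is at most $e^{-\kappa\lambda R^2/8}\le1/2$. On $E_T$ this must happen, because $U(x_t)\to0$. This proves (9). ∎

**Proof of Theorem 5.** Let $\mathcal B$ be an open ball, and let $E$ be the event that $x_t$ converges to a strict saddle in $\mathcal B$. In cases (c) and (d), take $\mathcal B$ around $x^*$ so that the assumed inequality holds on it, and also require in $E$ that the limit has value $f(x^*)$. For $x_t\in\mathcal B$,
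$$\mathbb E_t\Delta f(x_t)\le-m\delta_t\|\nabla_t\|^2+C\delta_t^2. \tag{10}$$

We construct stopping times $\tau_T$ such that, almost surely on $E$, $\tau_T=\infty$ for some $T$, and such that
$$\mathbb E\sum_{j\le t<2j}\delta_t\|\nabla_t\|^2\mathbf 1\{t<\tau_T\}=\mathcal O(j^{1-2\alpha})\qquad(j\to\infty). \tag{11}$$
By Theorem 4, the sum divided by $j^{1-2\alpha}$ tends to infinity on $E\cap\{\tau_T=\infty\}$. Fatou's lemma then gives $\mathbb P(E)=0$.

*Case (a).* Let $\tau_T$ be the first $t\ge T$ with $x_t\notin\mathcal B$. Summing (10) bounds the left side of (11) by $C+Cj^{1-2\alpha}$. This suffices for $\alpha\le1/2$.

*Cases (c) and (d).* Put $r_t=f(x_t)-f(x^*)$. We first show that $r_t>-\delta_t$ eventually on $E$. Take $K_0,\kappa$ from Lemma 2 for $W=f$. By Theorem 4, $E$ is covered up to a null set by the events
$$E_T'=\{r_t\to0\}\cap\{x_t\in\mathcal B\text{ and }\|\nabla_t\|^2\ge K_0\delta_t\text{ for all }t\ge T\}.$$
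If $s\ge T$ and $r_s\le-\delta_s$, apply Lemmas 1 and 2 to $Y_t=\kappa(r_t/\delta_s+1/2)$. They give $\mathbb P(E_T'\mid\mathcal F_s)\le e^{-\kappa/2}$. By Lévy's zero-one law, there are only finitely many such $s$ on $E'_T$.

Let $\tau_T$ be the first $t\ge T$ with $x_t\notin\mathcal B$ or $r_t\le-\delta_t$. Since $|\Delta r_t|\le C\delta_t$, there is $C'$ such that $X_t=r_t+C'\delta_t$ and $X_{t+1}$ are both nonnegative when $T\le t<\tau_T$. By (10), the sequence $a_t=\mathbb E[X_t\mathbf 1\{t<\tau_T\}]$ satisfies
$$0\le a_{t+1}\le a_t-m\delta_t\,\mathbb E[\|\nabla_t\|^2\mathbf 1\{t<\tau_T\}]+C\delta_t^2. \tag{12}$$

For large $t$ and $x_t\in\mathcal B$, we have
$$m\delta_t\|\nabla_t\|^2\ge\gamma r_t/t-C\delta_t^2$$
for some $\gamma>1$. In case (d), take $\gamma=m\ell$ if $\alpha=1$, and $\gamma=2$ otherwise. In case (c), take $\gamma=2$ and use Young's inequality:
$$2t^{\alpha-1}r\le m\ell\,r_+^{2\vartheta}+Ct^{-2\vartheta(1-\alpha)/(2\vartheta-1)}\le m\ell\,r_+^{2\vartheta}+Ct^{-\alpha}.$$
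Since $\delta_t/t\le\delta_t^2$, (12) gives $a_{t+1}\le(1-\gamma/t)a_t+Ct^{-2\alpha}$. Unrolling this recursion yields
$$a_t\le Ct^{-\gamma}\sum_{u\le t}u^{\gamma-2\alpha}=\mathcal O(t^{1-2\alpha}).$$
Summing (12) now proves (11).

*Case (b).* The gradient inequality of Łojasiewicz (1963) states that near a critical point $x^*$ of an analytic function, $\|\nabla f\|^2\ge\ell|f-f(x^*)|^{2\vartheta}$ for some $\ell>0$ and $\vartheta\in(1/2,1)$. In particular, all nearby critical points have value $f(x^*)$. Since $2\vartheta/(4\vartheta-1)>2/3$, the proof of (c) applies on a ball around each strict saddle. Countably many such balls cover them all. ∎

**Proof of Theorem 6.** Let $x^*=0$. Fix $\bar m\in(m,M)$, with $2a\bar m<1$ if $k=2$, and put $K=1+kMa$. Fix a small $\epsilon>0$. Choose $r\le1$ so that the $o(1)$ term in the hypothesis has norm at most $\epsilon$ on $(0,r]$. For large $t_0$, define a reference path by
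$$r_{t_0}=r,\qquad\phi_t=ar_t^{k-1},\qquad r_{t+1}=r_t-\bar m\delta_t\phi_t.$$
Then $r_t\downarrow0$ and $\phi_{t+1}\ge(1-K\delta_t)\phi_t$.

If $k=2$, then $\phi_t\ge ct^{-a\bar m}$. If $k\ge3$, then $r_t^{2-k}\le r^{2-k}+C\sum_{u\le t}\delta_u$, and the condition on $\alpha$ says that $(1-\alpha)\frac{k-1}{k-2}<\frac\alpha2$. In both cases,
$$\phi_t\ge ct^{-\beta}\qquad\text{for some }\beta<\alpha/2, \tag{13}$$
with $c$ independent of $t_0$.

Put $e_t=x_t-r_tv$ and $h_t=\bar m\phi_tv+Ke_t$. If $\|e_t\|\le\epsilon\phi_t$, then
$$\|\nabla_t-\phi_tv\|\le C\epsilon\phi_t,\qquad\|h_t-\bar m\nabla_t\|\le C\epsilon\phi_t.$$
So there is a symmetric $B_t$ with $B_t\nabla_t=h_t-\bar m\nabla_t$ and $\|B_t\|\le C\epsilon$, namely a multiple of a reflection or of the identity. If no coordinate of $v$ vanishes, coordinate-wise division gives a diagonal such matrix. If $\|e_t\|>\epsilon\phi_t$, put $B_t=0$. For small $\epsilon$, the rule $A_t=\delta_t(\bar mI+B_t)$ lies in the band.

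As long as $\|e_t\|\le\epsilon\phi_t$,
$$e_{t+1}=(1-K\delta_t)e_t-A_t\zeta_t. \tag{14}$$
Let $O=\{x:\|x-rv\|<\epsilon ar^{k-1}/2\}$ and $x_{t_0}\in O$. Consider the solution of (14) for all $t\ge t_0$. Its homogeneous part has norm at most $\epsilon\phi_t/2$.

The remaining part is a sum of bounded martingale differences. The squares of their bounds sum to at most $Cs_t$, where $s_{t_0}=0$ and $s_{t+1}=(1-K\delta_t)^2s_t+\delta_t^2$. Since $K>1$ and $\delta_{t+1}\ge\delta_t-\delta_t^2$, induction gives $s_t\le\delta_t$. By Azuma's inequality in each coordinate, this part has norm at most $C\sqrt{\delta_t\ln t}$ for all $t\ge t_0$, except with probability $\sum_{t\ge t_0}t^{-2}$.

By (13), this bound is below $\epsilon\phi_t/2$ when $t_0$ is large. On that event, induction gives $\|e_t\|\le\epsilon\phi_t$ for all $t$. Hence $x_t\to0$. ∎

**Proof of Corollary 1.** Sufficiency in part 1 is Theorem 5(b). If $\alpha>2/3$, choose $k\ge3$ with $(2k-2)/(3k-4)<\alpha$, and take
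$$f=\frac{u^k}k-\frac{y^2}2,\qquad u=\frac{x^{(1)}+x^{(2)}}{\sqrt2},\qquad y=\frac{x^{(1)}-x^{(2)}}{\sqrt2}.$$
The origin is a strict saddle, and Theorem 6 applies with $v=(1,1)/\sqrt2$.

For part 2, we have $\|Hx\|^2\ge\mu_+x^\top Hx$. Since $H$ is invertible, Taylor's formula gives $\|\nabla f\|^2\ge\ell(f-f(x^*))_+$ near $x^*$ for every $\ell<2\mu_+$. Apply Theorem 5(d) for avoidance. For the trap, apply Theorem 6 with $k=2$, $a=\mu_+$ and a corresponding eigenvector. ∎

## Appendix D

**Proof of Theorem 7.** (a) On $[T,2T]$, the band lies within the constant band with $\eta=m(2T)^{-\alpha}$ and $w=2\max_{T\le t\le2T}w(t)$. This band satisfies (2) for large $T$. Continue the rule by $\eta I$ after time $2T$, and apply Theorem 1 and Markov's inequality. If the constant $c$ in the hypothesis is small, the probability that $\|x_t\|\le\mu/(4L)$ throughout $[T,2T]$ is
$$\mathcal O\big(T^{\alpha-1}\,\ln T\cdot T^{(1-\alpha)/2}\big),$$
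which tends to zero. Convergence to the origin would require this event for all large $T$. Hence it has probability zero.

(b) We apply Lemma 3 with $T=\infty$ to a band contained in the given one.

If $\alpha<1$, take $\eta_t=mt^{-\alpha}$ and $N_t=C'(1-\alpha)\ln t$, with $C'$ large.

If $\alpha=1$, take $N_t=C'\ln t$ and $\eta_t=\bar m/t$, where $\bar m=\max\{m,1/\mu,C'\}$. This band lies within the given one for large $t$, because $w(t)^2/\ln t\to\infty$.

For large $t_0$, the hypotheses of Lemma 3 hold and $b\ge1/4$. Its conditions on the starting point hold on the fixed open set
$$O=\big\{x:\ c/(2d)<\|x\|^2<c/d,\ \ \|x^-\|<\tfrac c4\|x^+\|\big\}.$$
For large $C'$, the series $\sum_t\eta_te^{-cb^2N_t}$ converges, uniformly for $b\ge1/4$. So the exceptional probability tends to zero as $t_0\to\infty$. Outside the exceptional event,
$$\|x_t\|^2\le C\eta_t(\eta_{t_0}^{-1}+N_t)\to0.$$
Thus the origin is a trap. ∎

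## References

K. Antonakopoulos, P. Mertikopoulos, G. Piliouras and X. Wang. AdaGrad avoids saddle points. *ICML*, 2022.

A. Barakat, P. Bianchi, W. Hachem and S. Schechtman. Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance. *Electronic Journal of Statistics*, 2021.

O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'IHP, Probabilités et Statistiques*, 1996.

R. Byrd, S. Hansen, J. Nocedal and Y. Singer. A stochastic quasi-Newton method for large-scale optimization. *SIAM Journal on Optimization*, 2016.

Y. Dauphin, R. Pascanu, C. Gulcehre, K. Cho, S. Ganguli and Y. Bengio. Identifying and attacking the saddle point problem in high-dimensional non-convex optimization. *NeurIPS*, 2014.

S. Du, C. Jin, J. Lee, M. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. *NeurIPS*, 2017.

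S. Gadat and I. Gavra. Asymptotic study of stochastic adaptive algorithms in non-convex landscape. *JMLR*, 2022.

R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.

C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

K. Karatapanis. One-dimensional system arising in stochastic gradient descent. arXiv:1802.06760, 2018.

S. Li and J. Hu. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.

S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. *Les Équations aux Dérivées Partielles*, CNRS, 1963.

P. Mertikopoulos, N. Hallak, A. Kavis and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.

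A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 1990.

Y. Peres, S. Popov and P. Sousi. On recurrence and transience of self-interacting random walks. *Bulletin of the Brazilian Mathematical Society*, 2013.

J. Qiu, B. Ma, A. Milzarek and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.

M. Staib, S. Reddi, S. Kale, S. Kumar and S. Sra. Escaping saddle points with adaptive gradient methods. *ICML*, 2019.

X. Wang, S. Ma, D. Goldfarb and W. Liu. Stochastic quasi-Newton methods for nonconvex stochastic optimization. *SIAM Journal on Optimization*, 2017.

X. Wang and Y. Yuan. On the convergence of stochastic gradient descent with bandwidth-based step size. arXiv:2102.09031, 2021.
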